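\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\To}{T^{\mathrm{o}}}
\newcommand{\FDR}{\mathrm{FDR}}
\allowdisplaybreaks
\begin{document}

\title{The exact price of monotonicity for grouped false discovery rate procedures under independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The grouped, selectively weighted procedure ``sGBH'' of Chen and Sarkar has an oracle version that knows the proportion of true nulls in each group. A standard route to non-asymptotic false discovery rate (FDR) control for adaptive procedures is monotonicity. We determine what monotonicity costs a procedure that has to imitate this oracle. There are $l\ge2$ groups of equal, growing size with independent p-values, and power is required under concave alternatives that meet two regularity conditions. Call a procedure monotone if it rejects the smallest p-values of each group and never loses a rejection when p-values are lowered. If such a procedure asymptotically attains, in probability, a fraction $\rho$ of the power of the level $\alpha$ oracle, then its worst-case FDR over arbitrary alternatives is at least
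\[
\frac{\alpha}{1-\rho(1-\alpha)(1-1/l)},
\]
and this bound is attained. So at level $\alpha$ no positive fraction can be guaranteed, even with two groups, although a non-monotone procedure matches the oracle. We also find the exact trade-off when monotonicity is required only between groups. There the best fraction at level $\alpha$ is $1/l$, and the lower bound already holds for Normal means. If only expected power is required and randomization is allowed, the best fraction for many groups and small $\alpha$ is $1/2+O(\alpha^{2/3})$.
\end{abstract}

\section{Introduction}

When hypotheses come in groups, a false discovery rate (FDR) procedure can gain power in two ways. It can ignore groups that contain no false nulls, and it can use the nearly certain discoveries of one group to pay for less certain discoveries in another. Separate analyses of the groups \citep{Efron} do the first. The pooled procedure of \cite{BH} (``BH'') does the second \citep{FR}. The grouped procedure ``GBH'' of \cite{Hu} and its selective version ``sGBH'' of \cite{CS} do both. Their oracle forms use the true groupwise null proportions and control the FDR non-asymptotically.

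It is harder to justify versions that estimate these proportions. A standard criterion asks that the weights be monotone in all p-values and satisfy a leave-one-out moment inequality \citep[Result 2]{NS}. \citet[Theorem 2]{CS} apply this technique to the adaptive sGBH through monotone, ``reciprocally conservative'' proportion estimators. However, the selected set of groups and the normalizing factor of the weights have to be frozen in their proof, and each adds an error term to the FDR bound. They leave the non-asymptotic conservativeness of the adaptive sGBH open.

One may hope to repair this by a selection rule and weights that make the whole procedure monotone. Monotonicity is also desirable in itself, since without it stronger evidence in one group can cancel discoveries in another. We show that such a repair is impossible, and we find by exactly how much it must fail.

\subsection{Main contribution}

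We consider $l\ge2$ groups of $n$ independent p-values. A procedure is ``$\rho$-efficient'' if, as $n\to\infty$, it makes at least $\rho$ times as many true discoveries as the level $\alpha$ oracle sGBH, up to $o_P(n)$. Efficiency is required under all ``regular'' configurations, whose alternatives are concave, identifiable and not critical. FDR control is required under arbitrary alternatives. We prove the following.

\begin{enumerate}
\item For monotone procedures, which reject the smallest p-values of each group and never lose a rejection when p-values are lowered, we find the smallest FDR level compatible with $\rho$-efficiency, for every $l$, $\alpha$ and $\rho$ (Theorem \ref{thmMono}). It exceeds $\alpha$ whenever $\rho>0$.
\item For procedures in which lowering the p-values of other groups never costs a group a rejection, we find this level for every $\rho\ge1/l$ (Theorem \ref{thmBetween}). It equals $\alpha$ at $\rho=1/l$ and is larger beyond. This lower bound uses only Normal means.
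\item For expected power at level $\alpha$, with randomization allowed, we find the exact limit as $l\to\infty$ of the best guaranteed fraction of the power of the optimal groupwise thresholds (Theorem \ref{thmMean}). It is the same for both classes and lies in $[1/2,1/(2-\alpha)]$. Relative to the oracle sGBH, the fraction is $1/2+O(\alpha^{2/3})$ for small $\alpha$ and large $l$.
\end{enumerate}

The lower bounds cover all procedures in these classes, and not only weighted BH procedures. The matching procedures control the FDR for every $n$.

Without monotonicity there is no such obstruction. \cite{CaiSun} improved on both pooled and separate analyses with an asymptotically optimal rule, \cite{Durand} learned asymptotically optimal group weights, and \cite{IH} obtained non-asymptotic control with learned weights. Proposition \ref{propFree} records the version of this fact that we need. On the side of limits, \cite{HR} and \cite{NW} studied optimal FDR procedures for a known mixture model, and the latter showed that a random level can help. \cite{LD} studied minimax regret and optimality among monotone rules. To our knowledge, the conflict between monotonicity and adaptation to a group structure has not been quantified before.

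Several of our tools are borrowed. The estimators in Section \ref{secAdap} are confidence envelopes in the manner of \cite{GW} and \cite{MR}. Taking the largest solution of a system of threshold inequalities follows \cite{BR} and \cite{pfilter}. The lower bounds are related in spirit to limits on cross-monotonic cost sharing \citep{IMM}, and our random level is an analogue of the uniform randomization of \cite{BC}.

\subsection{Organization of article}

Section \ref{secSet} gives the settings and the two notions of monotonicity. Section \ref{secMain} states the trade-offs, and Section \ref{secAdap} constructs procedures that attain them. Section \ref{secNum} evaluates the bounds, and Section \ref{secDis} is a discussion. All proofs are in the appendix.

\section{Grouped hypotheses testing and monotone procedures}
\label{secSet}

Let $\mathbb{N}_s=\{1,\ldots,s\}$. Group $j\in\mathbb{N}_l$ consists of hypotheses $H_{jk}$ with p-values $p_{jk}\in(0,1]$, $k\in\mathbb{N}_n$, whose empirical distribution function is $\hat F_j$. For each $n$, a procedure maps the p-values, and possibly an independent auxiliary variable, to a set of rejections. Let $V_j$, $T_j$ and $R_j=V_j+T_j$ count its false, true and all discoveries in group $j$, and let $V$, $T$ and $R$ be their totals. The false discovery proportion (FDP) is $V/\max(R,1)$, and the FDR is its mean.

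A procedure is ``conservative at level $q$'' if its FDR is at most $q$ for every $n$ and every set of true nulls, whenever the p-values are independent and each null p-value satisfies $\Pr(p_{jk}\le t)\le t$ for all $t$.

We measure power in a mixture model. A ``configuration'' is a vector $\theta=(D_1,\ldots,D_l)$ of absolutely continuous, non-decreasing functions on $[0,1]$ with $D_j(0)=0$ and $\pi_j=1-D_j(1)>0$. Under $\theta$, the hypotheses and their p-values are generated independently, with
\[
\Pr(H_{jk}\text{ is true},\ p_{jk}\le t)=\pi_jt,\qquad \Pr(H_{jk}\text{ is false},\ p_{jk}\le t)=D_j(t).
\]
So $p_{jk}$ has distribution function $F_j(t)=\pi_jt+D_j(t)$. Group $j$ is ``interesting'' if $\pi_j<1$. By conditioning on the set of true nulls, a procedure that is conservative at level $q$ has FDR at most $q$ under each configuration. Limits are taken as $n\to\infty$ with $\theta$ fixed.

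Throughout, $\alpha\in(0,1)$ is the level of the oracle and $a=\alpha/(1-\alpha)$.

\begin{definition}
A configuration is ``regular'' if each $D_j$ is concave, $D_j'(1-)=0$ and $aD_j'(0+)\ne\pi_j$. It is ``Normal'' if each $D_j$ is a finite, nonnegative combination of the functions $\Psi_\mu(t)=\Phi(\Phi^{-1}(t)+\mu)$, $\mu>0$, where $\Phi$ is the standard Normal distribution function.
\end{definition}

The condition at $1$ makes $\pi_j$ identifiable. The condition at $0$ excludes the case where $\alpha$ is exactly the critical level of a group \citep{Chi}. Normal configurations describe one-sided tests of Normal means, and they are regular.

\subsection{The oracle sGBH and efficiency}

Let $S$ be the set of interesting groups and $\tilde\pi$ the average of $\pi_j$ over $S$. The oracle sGBH discards the groups outside $S$, multiplies the p-values of group $j\in S$ by $\pi_j(1-\tilde\pi)/(1-\pi_j)$, and applies BH at level $\alpha$ to the products. It rejects nothing if $S=\varnothing$. Otherwise it rejects $H_{jk}$ exactly when $p_{jk}\le t_j(\hat c)$, where
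\[
t_j(c)=\min\Big\{1,\frac{c(1-\pi_j)}{\pi_j}\Big\},\qquad
\hat c=\max\Big\{c\ge0:\ c\sum_j(1-\pi_j)\le\alpha\sum_j\hat F_j(t_j(c))\Big\}.
\]
These are also the rejections of the oracle GBH \citep[Theorem 1]{CS}. Let $\To$ be the number of true discoveries of the oracle.

\begin{definition}
A procedure is ``$\rho$-efficient'' under $\theta$ if $\Pr(T\ge\rho\To-\eta n)\to1$ for each $\eta>0$.
\end{definition}

Call $\mathbf t\in[0,1]^l$ ``feasible'' if $\sum_j\pi_jt_j\le a\sum_jD_j(t_j)$, and ``strictly feasible'' if the inequality is strict. Feasibility means that the groupwise thresholds $t_j$ have marginal FDR at most $\alpha$. Put
\[
Y(\theta)=\max\Big\{\sum\nolimits_jD_j(t_j):\ \mathbf t\text{ is feasible}\Big\}.
\]
For concave $D_j$, this is the optimal benchmark of \cite{CaiSun}.

\begin{lemma}
\label{lemOracle}
(a) $\To\le nY(\theta)+o_P(n)$.

(b) If the vector with entries $t_j=c(1-\pi_j)/\pi_j$ lies in $[0,1]^l$ and is strictly feasible, then $\To\ge n\sum_jD_j(t_j)-o_P(n)$.

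(c) If $\theta$ is regular and $Y(\theta)>0$, then $Y(\theta)$ is the supremum of $\sum_jD_j(t_j)$ over strictly feasible $\mathbf t$.
\end{lemma}

\subsection{Two notions of monotonicity}

In the next definition the auxiliary variable, if any, is held fixed.

\begin{definition}
A procedure is ``monotone'' if
\begin{itemize}
\item[(M1)] lowering p-values never removes a rejection, and
\item[(M2)] whenever $H_{jk}$ is rejected and $p_{jk'}\le p_{jk}$, the hypothesis $H_{jk'}$ is rejected.
\end{itemize}
It is ``between-group monotone'' if, for each $j$, lowering p-values outside group $j$ never removes a rejection in group $j$.
\end{definition}

The second notion follows from (M1), and it places no restriction on how a group's own p-values are used. Pooled BH and separate BH analyses are monotone. So is BH applied to products $\hat v_jp_{jk}$ in which each $\hat v_j$ is non-decreasing in every p-value, which covers all groupwise weights that meet the criterion quoted in the introduction. For a fixed $\theta$, the oracle sGBH is monotone too. The question is whether one monotone procedure can imitate the oracle under all regular $\theta$.

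\section{Trade-offs between FDR and power}
\label{secMain}

We first note that estimation alone costs nothing.

\begin{proposition}
\label{propFree}
There is a non-randomized procedure that is conservative at level $\alpha$ and $1$-efficient under every regular configuration.
\end{proposition}

For $\kappa\in(0,1]$, let
\[
q(\kappa)=\frac{\alpha}{\alpha+(1-\alpha)\kappa}
\]
be the level whose odds are $a/\kappa$. Note that $q(\kappa)>\alpha$ unless $\kappa=1$.

\subsection{Monotone procedures}

\begin{theorem}
\label{thmMono}
Let $l\ge2$, $\rho\in(0,1]$ and $\kappa_1=1-\rho+\rho/l$.

(i) If a monotone procedure is $\rho$-efficient under every regular configuration, then
\[
\sup_\theta\,\liminf_{n\to\infty}\FDR\ \ge\ q(\kappa_1)=\frac{\alpha}{1-\rho(1-\alpha)(1-1/l)},
\]
where the supremum is over all configurations, regular or not.

(ii) There is a non-randomized monotone procedure that is conservative at level $q(\kappa_1)$ and $\rho$-efficient under every regular configuration.
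\end{theorem}

In particular, a monotone procedure that is conservative at level $\alpha$ cannot guarantee any positive efficiency, whatever selection rule and weights it uses.

The reason is as follows. An efficient procedure must let a group of weak signals borrow from $l-1$ groups of strong signals. Now let all groups be weak, and move some of the smallest false null p-values in each group towards $0$. Each group then dominates both a borrower and a lender, so all groups must borrow at once. The moved p-values lie below the borrowers' thresholds anyway, and they add no true discoveries to pay for the borrowing. The resulting configuration is not concave.

\subsection{Between-group monotone procedures}

The next lower bound needs neither (M2) nor non-concave alternatives. It requires efficiency only under sparse configurations, for which sGBH was designed.

\begin{theorem}
\label{thmBetween}
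Let $l\ge2$, $\rho\in[1/l,1]$ and
\[
\kappa_2=\kappa_2(\rho)=\Big(\sqrt{(1-\rho)(1-1/l)}+\sqrt{\rho/l}\Big)^2.
\]
(i) If a between-group monotone procedure is $\rho$-efficient under every Normal configuration with at most two interesting groups, then
\[
\sup_{\theta\ \mathrm{Normal}}\ \liminf_{n\to\infty}\FDR\ \ge\ q(\kappa_2).
\]
(ii) There is a non-randomized, between-group monotone procedure that is conservative at level $q(\kappa_2)$ and $\rho$-efficient under every regular configuration.
\end{theorem}

Since $\kappa_2(\rho)=\cos^2(\arcsin\sqrt\rho-\arcsin\sqrt{1/l})$, it decreases strictly from $1$ to $1/l$ on $[1/l,1]$. Hence the best efficiency that can be guaranteed at level $\alpha$ is exactly $1/l$. At $\rho=1$ the two theorems agree: matching the oracle multiplies the odds of the FDR level by $l$.

\subsection{Expected power}

The FDR is an expectation, so a procedure may sometimes use a level above $\alpha$ and at other times a level below it. This cannot evade the two theorems, which allow randomization, but it does improve expected power. Let $\zeta\in(0,1)$ be the unique solution of
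\begin{equation}
\frac{\zeta}{-\log(1-\zeta)}=1-\alpha. \label{eqZeta}
\end{equation}
The left side is the logarithmic mean of $1$ and $1-\zeta$, which lies between their geometric and arithmetic means. So
\begin{equation}
2\alpha-\alpha^2\le\zeta\le2\alpha\qquad\text{and}\qquad \frac12\le\frac\alpha\zeta\le\frac1{2-\alpha}. \label{eqZetaBd}
\end{equation}

\begin{theorem}
\label{thmMean}
(i) For every $l$, there is a randomized monotone procedure that is conservative at level $\alpha$ and has $\liminf_n\E T/n\ge(\alpha/\zeta)Y(\theta)$ under every regular $\theta$.

(ii) Let $\eta>0$, and let $l$ be sufficiently large in terms of $\alpha$ and $\eta$. For each between-group monotone procedure that is conservative at level $\alpha$, there is a regular $\theta$ with $Y(\theta)>0$ and $\liminf_n\E T/n\le(\alpha/\zeta+\eta)Y(\theta)$.

(iii) Let $\alpha$ be sufficiently small, and let $l$ be sufficiently large in terms of $\alpha$. For each procedure as in (ii), there is a regular $\theta$ with $\liminf_n\E\To/n>0$ and $\liminf_n\E T/\E\To\le1/2+2\alpha^{2/3}$.
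\end{theorem}

By Lemma \ref{lemOracle}(a) and (\ref{eqZetaBd}), the procedure in (i) asymptotically has at least half the expected power of the oracle sGBH. Part (iii) shows that this is nearly the best possible.

\section{Adaptive procedures that attain the bounds}
\label{secAdap}

\subsection{Estimating the numbers of false and true discoveries}

Let $e_n=\sqrt{\log(2ln)/(2n)}$ and define
\[
\hat\pi_j=\inf_{0\le\lambda<1}\frac{1-\hat F_j(\lambda)+e_n}{1-\lambda},\qquad
\hat V_j(t)=\hat\pi_jt+e_n\mathbf 1_{\{t>0\}},\qquad
\hat D_j(t)=\sup_{0\le u\le t}\{\hat F_j(u)-\hat V_j(u)\}.
\]
The function $\hat D_j$ is nonnegative, non-decreasing and constant between consecutive points of $\mathcal P_j=\{0,p_{j1},\ldots,p_{jn}\}$. For a level $q\in[0,1)$, put $q_n=\max(q-1/n,0)$ and $b_n=q_n/(1-q_n)$.

\begin{lemma}
\label{lemEnv}
(a) Suppose a procedure rejects $\{H_{jk}:p_{jk}\le t_j\}$ for data-dependent thresholds that satisfy
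\begin{equation}
\sum\nolimits_j\hat V_j(t_j)\le b_n\sum\nolimits_j\hat D_j(t_j). \label{eqBudget}
\end{equation}
Then it is conservative at level $q$.

(b) Lowering p-values does not increase $\hat V_j$ and does not decrease $\hat D_j$.

(c) Under a regular configuration, $\hat V_j(t)\to\pi_jt$ and $\hat D_j(t)\to D_j(t)$ in probability, uniformly in $t$.
\end{lemma}

For Proposition \ref{propFree}, we take $q=\alpha$ and maximize $\sum_j\hat D_j(t_j)$ over $\prod_j\mathcal P_j$ subject to (\ref{eqBudget}). The next two procedures divide the constraint (\ref{eqBudget}) among the groups.

\subsection{Partial pooling}

Given $q$ and $\omega\in[0,1]$, consider the inequalities
\begin{equation}
\hat V_j(t_j)\le b_n\Big\{(1-\omega)\hat D_j(t_j)+\frac\omega l\sum_{i=1}^l\hat D_i(t_i)\Big\},\qquad j\in\mathbb{N}_l. \label{eqPool}
\end{equation}
The ``partially pooled procedure'' rejects $H_{jk}$ if $p_{jk}\le t_j$ for some solution $\mathbf t\in[0,1]^l$. The choice $\omega=0$ gives separate analyses.

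The zero vector is a solution. Since each $\hat D_i$ is non-decreasing, the coordinatewise maximum of two solutions is a solution. So a single solution produces all the rejections. Summing (\ref{eqPool}) over $j$ gives (\ref{eqBudget}), and the procedure is conservative at level $q$. By Lemma \ref{lemEnv}(b), lowering p-values preserves every solution, so the procedure is monotone.

For Theorem \ref{thmMono}(ii), we take $q=q(\kappa_1)$ and $\omega=\rho/(l\kappa_1)$. For Theorem \ref{thmMean}(i), we take $\omega=0$ and a random level $Q\in[0,\zeta]$, independent of the data, with
\begin{equation}
\Pr(Q>u)=\frac{\alpha(1-\alpha)}{\zeta(\zeta-\alpha)}\cdot\frac{\zeta-u}{1-u},\qquad0\le u\le\zeta. \label{eqQ}
\end{equation}
By (\ref{eqZetaBd}), the right side is at most $1$ at $u=0$. The remaining mass is at $Q=0$.

\subsection{Equal sharing}

Put $\hat g_j=b_n\hat D_j-\hat V_j$, and call $\hat s_j=\max_t\hat g_j(t)\ge0$ the surplus of group $j$. Rounding $t$ down to $\mathcal P_j$ does not decrease $\hat g_j(t)$, so the maximum is attained in $\mathcal P_j$. The ``equal sharing procedure'' uses in group $j$ the largest threshold $t_j\in\mathcal P_j$ with
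\begin{equation}
\hat s_j-\hat g_j(t_j)\le\frac1l\sum_{i=1}^l\hat s_i. \label{eqShare}
\end{equation}
Summing over $j$ gives (\ref{eqBudget}), so it is conservative at level $q$. The other groups enter (\ref{eqShare}) only through their surpluses, which cannot decrease when their p-values are lowered. So it is between-group monotone. For Theorem \ref{thmBetween}(ii), we take $q=q(\kappa_2)$.

\section{Numerical illustration}
\label{secNum}

Table \ref{tab} evaluates the formulas of Theorems \ref{thmMono} and \ref{thmBetween} at $\alpha=0.05$. The simulations of \cite{CS} use four groups of equal size. In that case, a between-group monotone procedure that matches the oracle under sparse Normal configurations has a worst-case FDR of at least $4/23\approx0.174$ under Normal configurations. The constant in Theorem \ref{thmMean} is $\alpha/\zeta\approx0.509$.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc|ccc}
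&\multicolumn{3}{c|}{Monotone}&\multicolumn{3}{c}{Between-group monotone}\\
$l$&$\rho=0.5$&$\rho=0.9$&$\rho=1$&$\rho=0.5$&$\rho=0.9$&$\rho=1$\\\hline
2&0.066&0.087&0.095&0.050&0.062&0.095\\
4&0.078&0.139&0.174&0.053&0.086&0.174\\
20&0.091&0.266&0.513&0.068&0.163&0.513
\end{tabular}
\caption{The smallest FDR level compatible with $\rho$-efficiency under all regular configurations, relative to the oracle sGBH at level $0.05$.}
\label{tab}
\end{table}

\section{Discussion}
\label{secDis}

Even under independence, no procedure can be conservative at level $\alpha$, as powerful as the oracle sGBH under all regular configurations, and between-group monotone. So any adaptive sGBH with the first two properties must sometimes withdraw a discovery in one group because the evidence in other groups has become stronger. Its conservativeness cannot be derived from a criterion that requires monotone weights. These are worst-case statements, and a monotone procedure may do well under a particular configuration. The procedures of Section \ref{secAdap} serve to prove sharpness and have not been tuned for small groups.

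Three questions remain. Firstly, we do not know the exact trade-off under (M1) alone, or for monotone procedures whose FDR is controlled only under concave alternatives. For $\rho\ge1/l$, our results place both levels between $q(\kappa_2)$ and $q(\kappa_1)$. Secondly, Theorem \ref{thmMean} does not give the best constant for a fixed $l$, and its procedure is randomized. Thirdly, we have not treated regimes in which the proportions of false nulls vanish as $n$ grows.

\begin{thebibliography}{99}
\bibitem[Barber and Ramdas(2017)]{pfilter} Barber, R. F. and Ramdas, A. (2017). The p-filter: multilayer false discovery rate control for grouped hypotheses. \emph{J. R. Stat. Soc. B} 79, 1247--1268.
\bibitem[Bell and Cover(1980)]{BC} Bell, R. M. and Cover, T. M. (1980). Competitive optimality of logarithmic investment. \emph{Math. Oper. Res.} 5, 161--166.
\bibitem[Benjamini and Hochberg(1995)]{BH} Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 289--300.
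\bibitem[Blanchard and Roquain(2008)]{BR} Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. \emph{Electron. J. Stat.} 2, 963--992.
\bibitem[Cai and Sun(2009)]{CaiSun} Cai, T. T. and Sun, W. (2009). Simultaneous testing of grouped hypotheses: finding needles in multiple haystacks. \emph{J. Amer. Statist. Assoc.} 104, 1467--1481.
\bibitem[Chen and Sarkar(2019)]{CS} Chen, X. and Sarkar, S. K. (2019). A grouped, selectively weighted false discovery rate procedure. arXiv:1908.05319.
\bibitem[Chi(2007)]{Chi} Chi, Z. (2007). On the performance of FDR control: constraints and a partial solution. \emph{Ann. Statist.} 35, 1409--1431.
\bibitem[Durand(2019)]{Durand} Durand, G. (2019). Adaptive p-value weighting with power optimality. \emph{Electron. J. Stat.} 13, 3336--3385.
\bibitem[Efron(2008)]{Efron} Efron, B. (2008). Simultaneous inference: when should hypothesis testing problems be combined? \emph{Ann. Appl. Stat.} 2, 197--223.
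\bibitem[Finner and Roters(2001)]{FR} Finner, H. and Roters, M. (2001). On the false discovery rate and expected type I errors. \emph{Biom. J.} 43, 985--1005.
\bibitem[Genovese and Wasserman(2004)]{GW} Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. \emph{Ann. Statist.} 32, 1035--1061.
\bibitem[Heller and Rosset(2021)]{HR} Heller, R. and Rosset, S. (2021). Optimal control of false discovery criteria in the two-group model. \emph{J. R. Stat. Soc. B} 83, 133--155.
\bibitem[Hu et al.(2010)]{Hu} Hu, J. X., Zhao, H. and Zhou, H. H. (2010). False discovery rate control with groups. \emph{J. Amer. Statist. Assoc.} 105, 1215--1227.
\bibitem[Ignatiadis and Huber(2021)]{IH} Ignatiadis, N. and Huber, W. (2021). Covariate powered cross-weighted multiple testing. \emph{J. R. Stat. Soc. B} 83, 720--751.
\bibitem[Immorlica et al.(2008)]{IMM} Immorlica, N., Mahdian, M. and Mirrokni, V. S. (2008). Limitations of cross-monotonic cost-sharing schemes. \emph{ACM Trans. Algorithms} 4, Article 24.
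\bibitem[Li and Dong(2026)]{LD} Li, L. and Dong, Y. (2026). Minimax regret and monotone optimality in multiple testing. arXiv:2611.03155.
\bibitem[Massart(1990)]{Massart} Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.
\bibitem[Meinshausen and Rice(2006)]{MR} Meinshausen, N. and Rice, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. \emph{Ann. Statist.} 34, 373--393.
\bibitem[Nandi and Sarkar(2018)]{NS} Nandi, S. and Sarkar, S. K. (2018). Adapting BH to one- and two-way classified structures of hypotheses. arXiv:1812.06551.
\bibitem[Nie and Wu(2023)]{NW} Nie, Y. and Wu, Y. (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.
\end{thebibliography}

\appendix

\section{Proofs}

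We write ``whp'' for ``with probability tending to $1$''. Two facts are used repeatedly.

\emph{Counts.} By the Glivenko--Cantelli theorem, the numbers of true and false nulls in group $j$ with p-values at most $t$ are $n\pi_jt+o_P(n)$ and $nD_j(t)+o_P(n)$, uniformly in $t$.

\emph{Coupling.} If $F_j'\ge F_j$ for all $j$, the quantile transformation couples the two configurations so that each p-value is no larger under $\theta'$ than under $\theta$. Groups with $D_j'=D_j$ can be given identical p-values and identical sets of true nulls. We use the same auxiliary variable for both.

\subsection{Proof of Lemma \ref{lemOracle}}

We may assume $S\ne\varnothing$. For (a), put $\hat t_j=t_j(\hat c)$. Then
\[
\sum_j\pi_j\hat t_j\le\hat c\sum_j(1-\pi_j)\le\alpha\sum_jF_j(\hat t_j)+o_P(1),
\]
so $\sum_j\pi_j\hat t_j\le a\sum_jD_j(\hat t_j)+o_P(1)$. Continuity and the compactness of $[0,1]^l$ give $\sum_jD_j(\hat t_j)\le Y(\theta)+o_P(1)$.

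In (b), strict feasibility says that $c\sum_j(1-\pi_j)<\alpha\sum_jF_j(t_j)$. Hence $\hat c\ge c$ whp.

For (c), let $\mathbf t$ attain $Y(\theta)$. Some $j$ has $t_j>0$ and $aD_j(t_j)\ge\pi_jt_j$. Concavity gives $aD_j'(0+)\ge\pi_j$, and regularity makes this strict. So a vector with a small positive $j$th entry and zeros elsewhere is strictly feasible. By concavity, so is each point other than $\mathbf t$ on the segment from this vector to $\mathbf t$.

\subsection{Proofs of Lemma \ref{lemEnv} and Proposition \ref{propFree}}

Let group $j$ have $m_j\le n$ true nulls, of which $N_j(t)$ have p-values at most $t$. The null p-values can be coupled to dominate independent uniform variables. The empirical distribution function of $m$ such variables deviates from the identity by more than $x$ with probability at most $2e^{-2mx^2}$ \citep{Massart}. So, with probability at least $1-2le^{-2ne_n^2}=1-1/n$,
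\begin{equation}
N_j(t)\le m_jt+ne_n\quad\text{for all }j\text{ and }t. \label{eqGood}
\end{equation}
On this event, $n(1-\hat F_j(\lambda))\ge m_j(1-\lambda)-ne_n$ for all $\lambda$. Hence $n\hat\pi_j\ge m_j$ and $N_j\le n\hat V_j$. The number of false nulls with p-values at most $t$ is non-decreasing in $t$ and at least $n\hat F_j(t)-n\hat V_j(t)$, so it is at least $n\hat D_j(t)$. Thus (\ref{eqBudget}) gives $V\le b_nT$, and the FDP is at most $q_n$ on (\ref{eqGood}). If $q_n>0$, the FDR is at most $q_n+1/n=q$. If $q_n=0$, nothing is rejected. This proves (a).

Lowering p-values raises $\hat F_j$ and so lowers $\hat\pi_j$, which proves (b).

For (c), the bound $n\hat\pi_j\ge m_j$ gives $\hat\pi_j\ge\pi_j-o_P(1)$. For each fixed $\lambda$,
\[
\hat\pi_j\le\pi_j+\frac{D_j(1)-D_j(\lambda)}{1-\lambda}+o_P(1),
\]
and the fraction tends to $0$ as $\lambda\to1$. So $\hat\pi_j\to\pi_j$ in probability, and (c) follows.

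By Lemma \ref{lemOracle}(a) and (c), a procedure is $\rho$-efficient under a regular configuration if
\begin{equation}
T\ge\rho n\sum\nolimits_jD_j(t_j)-o_P(n)\quad\text{for each strictly feasible }\mathbf t. \label{eqGoal}
\end{equation}
When $q=\alpha$, each strictly feasible $\mathbf t$ satisfies (\ref{eqBudget}) whp. Rounding it down to $\prod_j\mathcal P_j$ preserves (\ref{eqBudget}) and each $\hat D_j(t_j)$. So the maximizer of $\sum_j\hat D_j$ satisfies (\ref{eqGoal}) with $\rho=1$. This proves Proposition \ref{propFree}.

\subsection{A family of regular configurations}

A ``profile'' is a bounded, concave, non-decreasing function $h$ on $[0,\infty)$ with finitely many linear pieces, $h(0)=0$ and $h'(0+)\ne1$. For a small $\epsilon>0$ common to all groups, a group has profile $h$ if
\[
\pi=1-\epsilon h(\infty),\qquad D(t)=\epsilon h\Big(\frac{\pi t}{a\epsilon}\Big).
\]
Such groups form a regular configuration when $\epsilon$ is small enough. At the threshold $t=a\epsilon x/\pi$, we have $\pi t=a\epsilon x$ and $D(t)=\epsilon h(x)$. Lemma \ref{lemOracle}(b) with $c=a\beta$ shows that, for fixed $\beta>0$ and small $\epsilon$,
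\begin{equation}
\sum_j\beta h_j(\infty)<\sum_jh_j(\beta h_j(\infty))\quad\Longrightarrow\quad
\To\ge\epsilon n\sum_jh_j(\beta h_j(\infty))-o_P(n). \label{eqProfile}
\end{equation}

\subsection{Proof of Theorem \ref{thmMono}}

\textbf{Part I: the lower bound.} Fix $w\in(\kappa_1,1)$. Then $1-w<\rho(l-1)/l$. So we can choose $X$, and then $M>1$, such that
\[
\frac l\rho<X<\frac{l-1}{1-w},\qquad \frac{l-1}M+X<l-1+wX.
\]
Define the strong and weak profiles
\[
h_L(x)=\min(Mx,1),\qquad h_W(x)=\min(wx,MX).
\]
We use the subscripts $L$ and $W$ for the corresponding $\pi$, $D$ and $F$. Put $y=\rho X-(l-1)$, so that $1<y<MX$. Fix $x_0\in(1/w,y/w)$, and set
\[
t_0=\frac{a\epsilon x_0}{\pi_W}<t_1=\frac{a\epsilon y}{w\pi_W}.
\]
We take $\epsilon$ small enough that $t_1<1$.

\textbf{Step 1.} Let $\theta_j$ give the weak profile to group $j$ and the strong profile to all other groups. By (\ref{eqProfile}) with $\beta=1/M$,
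\[
\To\ge\epsilon n(l-1+wX)-o_P(n)\ge\epsilon nX-o_P(n).
\]
The strong groups contain $(l-1)\epsilon n+o_P(n)$ false nulls. So efficiency forces $T_j\ge\epsilon ny-o_P(n)$.

Let $\hat t_j$ be the largest rejected p-value in group $j$, or $0$ if there is none. By (M2), $T_j=nD_W(\hat t_j)+o_P(n)$. Since $D_W(t)\le w\pi_Wt/a$, we get $\hat t_j\ge t_1-o_P(1)$. Therefore, under $\theta_j$,
\begin{equation}
R_j\ge nF_W(t_1)-o_P(n). \label{eqForced}
\end{equation}

\textbf{Step 2.} Let $F_*=\max(F_L,F_W)$ and
\[
D_*(t)=F_*(t)-\pi_Wt=\max\{D_L(t)+(\pi_L-\pi_W)t,\ D_W(t)\}.
\]
Since $\pi_L>\pi_W$, the function $D_*$ is non-decreasing, and $D_*(1)=1-\pi_W$. So $\theta_*=(D_*,\ldots,D_*)$ is a configuration whose null proportions all equal $\pi_W$.

We claim that $D_*=D_W$ on $[t_0,1]$ when $\epsilon$ is small. We have $F_L(t)\le\epsilon+(1-\epsilon)t$. The concave function $F_W(t)-\epsilon-(1-\epsilon)t$ vanishes at $1$, and at $t_0$ it equals
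\[
\epsilon\{wx_0-1-(MX-1)t_0\}.
\]
This is positive for small $\epsilon$, because $wx_0>1$ and $t_0=O(\epsilon)$. So $F_W\ge F_L$ on $[t_0,1]$, which proves the claim.

\textbf{Step 3.} Couple $\theta_j$ with $\theta_*$. By (M1), the bound (\ref{eqForced}) holds under $\theta_*$, and this is so for every $j$. As $F_W(t_1)=F_*(t_1)>F_*(t_0)$, all $\hat t_j$ exceed $t_0$ whp under $\theta_*$. By (M2) and Step 2,
\[
V_j=n\pi_W\hat t_j+o_P(n),\qquad T_j=nD_W(\hat t_j)+o_P(n)\le\frac waV_j+o_P(n).
\]
Also, $V/n$ is bounded away from $0$ whp. So the FDP is at least $a/(a+w)-o_P(1)$, and $\liminf\FDR\ge a/(a+w)=q(w)$ under $\theta_*$. Letting $w\downarrow\kappa_1$ proves (i).

\medskip
\textbf{Part II: efficiency of partial pooling.} Write $\kappa=\kappa_1$. We have $b_n\to a/\kappa$, $\omega=\rho/(l\kappa)$ and $1-\omega=(1-\rho)/\kappa$. Put
\[
A=\frac{1-\omega}\kappa=\frac{1-\rho}{\kappa^2},\qquad B=\frac{\omega}{l\kappa}.
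\]
By Lemma \ref{lemEnv}(c), a fixed $\mathbf t'$ solves (\ref{eqPool}) whp if
\begin{equation}
\pi_jt_j'/a<AD_j(t_j')+B\sum\nolimits_iD_i(t_i')\quad\text{for all }j. \label{eqLimit}
\end{equation}
Since $A(1-\rho)=(1-\omega)^2$ and $B\rho=\omega^2$, expanding gives, for every real $w$,
\begin{equation}
(1-Aw)(1-w-\rho)+B\rho w=(1-\rho)(1-w/\kappa)^2\ge0. \label{eqSquare}
\end{equation}

Let $\mathbf t$ be strictly feasible. Put $y=\sum_jD_j(t_j)$ and $y_j=D_j(t_j)/y$, and choose $x_j>\pi_jt_j/(ay)$ with $\sum_jx_j=1$. Let
\[
J=\{j:x_j>Ay_j\},\qquad w=\sum_{j\in J}y_j.
\]
Then $Aw<1$, and $x_j-Ay_j\le\sum_{i\in J}(x_i-Ay_i)\le1-Aw$ for each $j\in J$. Set
\[
\phi=\min\Big\{1,\frac{B\rho}{1-Aw}\Big\}>0,
\]
and let $t_j'=\phi t_j$ for $j\in J$ and $t_j'=t_j$ otherwise. By concavity, $D_j(\phi t_j)\ge\phi D_j(t_j)$. Hence
\[
\sum\nolimits_jD_j(t_j')\ge(1-w+\phi w)y\ge\rho y,
\]
where the last step is trivial if $\phi=1$ and follows from (\ref{eqSquare}) otherwise.

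For $j\in J$, we have $\pi_jt_j'/(ay)<\phi x_j\le A\phi y_j+B\rho$. For $j\notin J$, we have $\pi_jt_j'/(ay)<x_j\le Ay_j$. Both imply (\ref{eqLimit}). So all p-values below the thresholds $\mathbf t'$ are rejected whp, and (\ref{eqGoal}) holds.

\subsection{Proof of Theorem \ref{thmBetween}}

For $z>0$, define
\[
\gamma(\rho,z)=\frac{(1-\rho+z)\{\rho+(l-1)z\}}{lz}
=\frac1l\Big\{\rho+(l-1)(1-\rho)+\frac{\rho(1-\rho)}z+(l-1)z\Big\}.
\]
The infimum over $z$ is approached as $z\to\sqrt{\rho(1-\rho)/(l-1)}$, and this point lies in $[0,\rho]$ when $\rho\in[1/l,1]$. For such $\rho$, therefore,
\begin{equation}
\inf_{z>0}\gamma(\rho,z)=\inf_{0<z<\rho}\gamma(\rho,z)=\kappa_2(\rho). \label{eqGamma}
\end{equation}

\textbf{Part I: the lower bound.} Fix $w\in(1-\rho,1)$, $s\in(1-w,\rho)$ and $\delta\in(0,\rho-s)$. For small $\tau>0$ and large $\mu$, put
\[
\epsilon=\tau/a,\qquad W(t)=\epsilon w\,\frac{\Psi_1(t)}{\Psi_1(\tau)},\qquad L(t)=\epsilon s\Psi_\mu(t).
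\]
We use the following Normal configurations, in which unlisted groups have $D_i=0$:
\begin{align*}
\theta_1&:\ D_1=L+W;\\
\theta_j&:\ D_1=L,\ D_j=W\qquad(j\ge2);\\
\theta_*&:\ D_1=L+W,\ D_2=\cdots=D_l=W.
\end{align*}
We have $\Psi_1'(t)=\exp\{-\Phi^{-1}(t)-1/2\}$, and $\Phi^{-1}(\delta\tau)-\Phi^{-1}(\tau)\to0$ as $\tau\to0$. By l'H\^opital's rule, $\Psi_1(\tau)/\tau\to\infty$ and $\Psi_1(\delta\tau)/\Psi_1(\tau)\to\delta$. So $W(1)\to0$, and all null proportions $\pi_i$ tend to $1$. We fix $\tau$ so small that, for all these $\pi_i$,
\begin{equation}
W(\delta\tau)\le\delta\epsilon,\qquad \frac{W(\delta\tau)}{\delta\tau\pi_i}\le\frac{w+\delta}a,\qquad 1+\frac{s\Psi_1(\tau)}w<w+s,\qquad 2\tau<\pi_i. \label{eqTau}
\end{equation}
These conditions do not involve $\mu$.

\textbf{Step 1.} Under $\theta_j$, let $t_i=c(1-\pi_i)/\pi_i$, with $c$ chosen so that $t_j=\tau$. If $j\ge2$, then
\[
\pi_1t_1=\pi_j\tau L(1)/W(1)\le\tau s\Psi_1(\tau)/w.
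\]
So for every $j$ we have $\sum_i\pi_it_i\le a\epsilon\{1+s\Psi_1(\tau)/w\}$, and $\mathbf t\in[0,1]^l$ by (\ref{eqTau}). The threshold $t_1$ is positive and does not depend on $\mu$. Hence $\sum_iD_i(t_i)\to\epsilon(w+s)$ as $\mu\to\infty$. Fix $\mu$ so large that, under each $\theta_j$, the vector $\mathbf t$ is strictly feasible and $\sum_iD_i(t_i)>\epsilon$. By Lemma \ref{lemOracle}(b), $\To\ge\epsilon n-o_P(n)$.

Efficiency now gives $T_1\ge\rho\epsilon n-o_P(n)$ under $\theta_1$, and $T_j\ge(\rho-s)\epsilon n-o_P(n)$ under $\theta_j$ for $j\ge2$.

\textbf{Step 2.} Passing from $\theta_j$ to $\theta_*$ leaves group $j$ unchanged and adds $W(t)-tW(1)\ge0$ to every other $F_i(t)$. By coupling and between-group monotonicity, all the bounds on $T_j$ from Step 1 hold under $\theta_*$. Thus
\begin{equation}
T\ge\{s+l(\rho-s)\}\epsilon n-o_P(n)\quad\text{under }\theta_*. \label{eqTlow}
\end{equation}

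\textbf{Step 3.} Under $\theta_*$, mark each false null as strong or weak according to whether it comes from $L$ or $W$. There are $s\epsilon n+o_P(n)$ strong ones. By (\ref{eqTau}), at most $l\delta\epsilon n+o_P(n)$ weak ones have p-values at most $\delta\tau$.

Given the p-values and the auxiliary variable, the rejection set is fixed and the marks are independent. Consider a hypothesis with p-value $p>\delta\tau$. By concavity and (\ref{eqTau}), its conditional probability of being weak is $W'(p)/\pi_i\le(w+\delta)/a$ times that of being a true null. Sum over the rejected hypotheses of this kind. The conditional variances are $O(n)$, so Chebyshev's inequality gives
\[
T\le(s+l\delta)\epsilon n+\frac{w+\delta}aV+o_P(n).
\]
Together with (\ref{eqTlow}), this yields
\[
\frac VT\ge\frac a{w+\delta}\cdot\frac{l(\rho-s-\delta)}{s+l(\rho-s)}-o_P(1).
\]
As $\delta\downarrow0$ and $s\downarrow1-w$, the constant on the right tends to $a/\gamma(\rho,z)$ with $z=\rho-1+w$. As $w$ varies, $z$ ranges over $(0,\rho)$. Since the FDP is a continuous, increasing function of $V/T$, claim (i) follows from (\ref{eqGamma}).

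\medskip
\textbf{Part II: efficiency of equal sharing.} Write $\kappa=\kappa_2(\rho)$ and $b=a/\kappa$. Let the concave function $g_j(t)=bD_j(t)-\pi_jt$ attain its maximum $s_j$ at $u_j$, and put $s=\sum_js_j$. By Lemma \ref{lemEnv}(c), $\hat g_j\to g_j$ uniformly and $\hat s_j\to s_j$, in probability.

Let $\mathbf t$ be strictly feasible, $y=\sum_jD_j(t_j)$ and $\sigma=s/(by)$. Then $s\ge\sum_jg_j(t_j)>(1-\kappa)by$. So $\sigma>1-\kappa$, and for each $j$,
\[
s_j-g_j(t_j)\le s-\sum\nolimits_ig_i(t_i)<(\sigma-1+\kappa)by.
\]
Set
\[
\phi=\min\Big\{1,\frac\sigma{l(\sigma-1+\kappa)}\Big\}\ge\frac1l,\qquad t_j'=(1-\phi)u_j+\phi t_j.
\]
By concavity, $s_j-g_j(t_j')\le\phi\{s_j-g_j(t_j)\}<s/l$. So $t_j'$ satisfies (\ref{eqShare}) whp. Its rounding down to $\mathcal P_j$ then does too, and all p-values at most $t_j'$ are rejected. Since $D_j(u_j)\ge s_j/b$, concavity also gives
\[
\sum\nolimits_jD_j(t_j')\ge\rho'y,\qquad\text{where }\rho'=(1-\phi)\sigma+\phi\ge1/l.
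\]

Suppose $\rho'<\rho$. Then $\phi<1$ and $\sigma<1$. Put $z=\phi(1-\sigma)=\rho'-\sigma>0$. The definition of $\phi$ and (\ref{eqGamma}) give
\[
\kappa=1-\sigma+\frac\sigma{l\phi}=\gamma(\rho',z)\ge\kappa_2(\rho')>\kappa_2(\rho)=\kappa,
\]
a contradiction. So $\rho'\ge\rho$, and (\ref{eqGoal}) holds.

\subsection{Proof of Theorem \ref{thmMean}}

\textbf{Part I: the random level.} By (\ref{eqZeta}),
\[
\int_0^\zeta\frac{\zeta-u}{1-u}\,du=\zeta+(1-\zeta)\log(1-\zeta)=\frac{\zeta(\zeta-\alpha)}{1-\alpha}.
\]
So (\ref{eqQ}) gives $\E Q=\alpha$. Given $Q$, the procedure is monotone and its FDR is at most $Q$. Hence it is conservative at level $\alpha$.

Let $\psi(v)=\Pr\{Q/(1-Q)>v\}$ for $v\ge0$. By (\ref{eqQ}), $\psi(v)$ is proportional to $\max\{\zeta-(1-\zeta)v,0\}$. So $\psi$ is convex and non-increasing, and $\psi(a)=\alpha/\zeta$.

Assume $Y(\theta)>0$, and let $\mathbf t$ attain it. For each $j$ with $D_j(t_j)>0$, put $v_j=\pi_jt_j/D_j(t_j)$. If $Q/(1-Q)>v_j$, the vector with $j$th entry $t_j$ and zeros elsewhere solves (\ref{eqPool}) whp. By feasibility, the average of the $v_j$ with weights $D_j(t_j)$ is at most $a$. Fatou's lemma and Jensen's inequality give
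\[
\liminf_n\E T/n\ge\sum\nolimits_jD_j(t_j)\psi(v_j)\ge Y(\theta)\psi(a),
\]
which proves (i).

\medskip
\textbf{Part II: a replication bound.} Fix $\xi\in(0,1)$ with $\xi/\alpha$ irrational, an integer $r$ and $\delta\in(0,1)$. For $i\in\mathbb{N}_r$, put
\[
u_i=\frac{i\xi}r,\qquad x_i=\frac{u_i}{a(1-u_i)}\ne1.
\]
Let $h_i$ be any profile that equals $x/x_i$ on $[0,x_i]$, and fix a small $\epsilon$. We say that a group with profile $h_i$ has type $i$. In such a group, the local FDR $\pi/\{\pi+D'(p)\}$, which is the conditional probability of a true null given the p-values, is at least $u_i$.

Call a p-value in a group of type $i$ ``low'' if it is at most $a\epsilon x_i/\pi$. The number of false nulls with low p-values in the group is Binomial$(n,\epsilon)$. Define the ``score'' of the group as the number of these that are rejected, divided by $\epsilon n$ and truncated at $1$.

Take an integer $K\ge2/(\delta^2\epsilon)$, and assume $l\ge\sum_{i=1}^rK^i$. Let $\Theta_*$ be the random configuration with $K^i$ groups of type $i$ for each $i$, placed uniformly at random, and with $D_j=0$ elsewhere. Obtain $\Theta$ by keeping one uniformly chosen group of each type and setting all other $D_j$ to $0$. Let $\tau_i$ be the expected score of the group of type $i$ under $\Theta$. Let $Z_i$ be the average score of the groups of type $i$ under $\Theta_*$.

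Each $F_j$ is concave, so $F_j(t)\ge t$. Coupling and between-group monotonicity give $\E Z_i\ge\tau_i$. Hence $\Pr(Z_i>\delta)\ge\tau_i-\delta$.

Under $\Theta_*$, let $\Lambda$ be the average local FDR of the rejected hypotheses, with $\Lambda=0$ if there are none. Then $\E\Lambda$ is the FDR averaged over $\Theta_*$, which is at most $\alpha$. If $Z_i>\delta$, there are at least $\delta\epsilon nK^i$ rejections. The groups of types below $i$ contain at most $2nK^{i-1}$ hypotheses, so they account for at most a fraction $\delta$ of the rejections. All other hypotheses have local FDR at least $u_i$. Thus $Z_i>\delta$ implies $\Lambda\ge(1-\delta)u_i$, and
\[
\alpha\ge\int_0^1\Pr(\Lambda\ge u)\,du\ge(1-\delta)\frac\xi r\sum_{i=1}^r(\tau_i-\delta).
\]
Let $T^{\mathrm{low}}$ count the true discoveries with low p-values under $\Theta$. Truncating the scores changes its mean by $O(\sqrt n)$. Therefore
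\begin{equation}
\E T^{\mathrm{low}}\le r\epsilon n\Big\{\frac\alpha{(1-\delta)\xi}+\delta\Big\}+o(n). \label{eqLow}
\end{equation}
The configuration $\Theta$ takes finitely many values, which are permutations of each other and share the same $Y$ and $\E\To$. So an upper bound on $\E T$ under $\Theta$ for all large $n$ holds under some fixed value of $\Theta$ for infinitely many $n$.

\medskip
\textbf{Part III: claim (ii).} Take $h_i(x)=\min(x/x_i,1)$, so that $T=T^{\mathrm{low}}$ almost surely. As $r\to\infty$,
\[
\frac1r\sum_{i=1}^rx_i\to\frac1{a\xi}\int_0^\xi\frac u{1-u}\,du.
\]
The limit is strictly increasing in $\xi$, and by (\ref{eqZeta}) it equals $1$ at $\xi=\zeta$. So for $\xi<\zeta$ and large $r$, we have $\sum_ix_i<r$. Rejecting exactly the low p-values is then feasible, and $Y(\Theta)=r\epsilon$. Taking $\xi$ close to $\zeta$ and $\delta$ small in (\ref{eqLow}) proves (ii).

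\medskip
\textbf{Part IV: claim (iii).} We add very weak signals so that the oracle sGBH rejects all low p-values. Let $\beta=\alpha^{1/3}$, choose $\xi$ within $\alpha^2$ of $2\alpha(1-\alpha^{2/3})$, and put $\bar x_i=\max(x_i,\beta)$. Using $\max(x,\beta)=x+\max(\beta-x,0)$, we obtain
\[
\lim_{r\to\infty}\frac1r\sum_{i=1}^r\bar x_i\le\frac\xi{2a(1-\xi)}+\frac{a\beta^2}{2\xi}=1-\frac34\alpha^{2/3}+O(\alpha).
\]
So for small $\alpha$ we can fix $r$ with $\sum_i\bar x_i<r$. Given $\delta$, choose $0<\sigma<\min(1/x_r,\,a\beta\delta^2)$ and set
\[
h_i(x)=\min\{x/x_i,\ 1+\sigma(x-x_i),\ \bar x_i/\beta\}.
\]
Then $\beta h_i(\infty)=\bar x_i$ and $h_i(\bar x_i)\ge1$. By (\ref{eqProfile}), $\E\To\ge r\epsilon n-o(n)$ under $\Theta$.

It remains to bound the true discoveries whose p-values are not low. Whp there are at most $N=r\epsilon n/\beta$ false nulls. Let $\mathcal E=\{R\ge N/\delta\}$. Up to an event of vanishing probability, the FDP is at least $1-\delta$ on $\mathcal E$. So $\Pr(\mathcal E)\le\alpha/(1-\delta)+o(1)$, and
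\[
\E[T\mathbf 1_{\mathcal E}]\le\frac{\alpha N}{1-\delta}+o(n).
\]
A hypothesis whose p-value is not low is false with conditional probability at most $\sigma/a$. Since $\mathcal E$ is determined by the p-values and the auxiliary variable,
\[
\E[(T-T^{\mathrm{low}})\mathbf 1_{\mathcal E^c}]\le\frac{\sigma N}{a\delta}\le\delta r\epsilon n.
\]
Adding these two bounds to (\ref{eqLow}) gives
\[
\frac{\E T}{\E\To}\le\frac{\alpha/\xi+\alpha/\beta}{1-\delta}+2\delta+o(1).
\]
Finally, $\alpha/\xi+\alpha/\beta=\frac12+\frac32\alpha^{2/3}+O(\alpha)$. For small $\alpha$ and then small $\delta$, the constant on the right is below $\frac12+2\alpha^{2/3}$. This proves (iii).

\end{document}
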